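# A Universal Law for Active Boundaries in Input Convex Neural Network Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimizer of an input convex neural network (ICNN) objective can lie on several ReLU boundaries at once. Their number sets the size of the certificate problem in dual-certified inference, whose Newton guarantee applies only when that number is zero. We determine its distribution when the objective has a random linear term. For a second-order cone ICNN with smooth norm modules, the number is close in law to a sum of conditionally independent Bernoulli variables. Their parameters compare the explicit Hessian of the network with the curvature of the cost being approximated, and do not involve the depth, width or weights of the backbone. The error is linear in the approximation error, with explicit polynomial dependence on the dimension. Without norm modules, its square is at most twice a Fisher information times the expected regret, and the factor two is sharp in every dimension. We then optimize the law over all choices of modules. For costs with condition number $\kappa$ in dimension $d\ge2$, the best achievable law is exactly $\mathrm{Binomial}(d,1-1/\kappa)$ in the worst case.

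## 1 Introduction

An ICNN (Amos et al., 2017) represents a convex function $f$, which often stands in for an unknown cost $C$. Decisions come from minimizing the surrogate. We consider contexts that enter as a price vector $y$:

$$
x_f(y):=\operatorname*{arg\,min}_{x\in\mathcal X}\ \{f(x)-y^\top x\}. \tag{1}
$$

Second-order cone ICNNs (SOC-ICNNs) add quadratic and norm modules to a ReLU backbone (Liu et al., 2026b). For these networks, Liu et al. (2026a) read the subdifferential from dual multipliers and use it in dual-certified inference (DCI). Their certificate is a projection problem with one variable for each zero ReLU preactivation and each active linear constraint. Their quadratic convergence theorem assumes that the minimizer has none of these. Neither result says how many boundaries to expect.

One might expect few when $f$ accurately approximates a smooth cost. This is already false on the line. Take $C(x)=(1+a)x^2/2$ and $f(x)=x^2/2+P_h(x)$, where $P_h$ interpolates $ax^2/2$ linearly on the grid $h\mathbb Z$. As $y$ increases, the minimizer travels between two grid points during a price interval of length $h$. It then rests on a kink during an interval of length $ah$. For a price with a density, the probability of a kink therefore tends to $a/(1+a)$ as $h\to0$. This is the share of the curvature that the backbone carries.

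In a deep network the boundaries bend and intersect, and very different arrangements can approximate the same cost. We therefore ask: *how many boundaries are active at the decision, and how far can the design of the network reduce that number?*

We give three answers.

1. **A universal law.** The count is approximately a sum of Bernoulli variables determined by the modules and the cost. The error bounds hold for every finite backbone, and one of them is sharp in every dimension (Theorem 4).
2. **The best achievable law.** We characterize the smallest tail probabilities attainable by increasingly accurate SOC-ICNNs of unrestricted size. Boundaries can be made arbitrarily rare exactly when the cost is a limit of sums of convex ridge functions (Theorem 7).
3. **The worst case.** For a Baire-generic cost with condition number at most $\kappa$ and $d\ge2$, no collection of modules improves on one isotropic quadratic. The worst-case law is $\mathrm{Binomial}(d,1-1/\kappa)$ (Theorem 8).

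Appendix A discusses earlier work. All proofs are in Appendices B and C.

## 2 Problem Statement

**Network model.** Write a SOC-ICNN on $\mathbb R^d$ as $f=P+Z$. The backbone is $P(x)=c^\top z_L(x)+v^\top x+b_0$, where

$$
z_\ell=\operatorname{ReLU}(W_\ell x+U_\ell z_{\ell-1}+b_\ell),\qquad z_0=0,\qquad U_\ell\ge0,\quad c\ge0 .
$$

It is a maximum of finitely many affine functions, and every such maximum is a backbone (Chen et al., 2019). The module sum is

$$
Z(x)=\sum_h\frac{\alpha_h}{2}\|q_h(x)\|^2+\sum_g\lambda_g\|u_g(x)\|,
$$

with affine residuals $q_h,u_g$ and positive weights. We always assume that the quadratic part is positive definite, however small its eigenvalues. The feasible set $\mathcal X$ is a nonempty polyhedron. The price $Y$ has a density $\rho$, and the network does not depend on $Y$.

Norms are Euclidean for vectors and spectral for matrices. We write $\|\cdot\|_*$ for the nuclear norm and $\|v\|_H^2=v^\top Hv$.

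**Definition 1 (Boundary dimension and regularity).** The *boundary dimension* at price $y$ is

$$
K_f(y):=\dim\big(\partial f(x)+N_{\mathcal X}(x)\big),\qquad x=x_f(y),
$$

where $N_{\mathcal X}$ is the normal cone. The network is *regular* if no norm residual vanishes on $\mathbb R^d$. In that case $H:=\nabla^2Z\succ0$ is its *explicit Hessian*.

The set in Definition 1 is a translate of the set onto which DCI projects. Hence $K_f$ is a lower bound on the number of variables in that projection, and the Newton guarantee requires $K_f=0$. The matrix $H$ is the curvature that DCI reads from the network. Regularity holds for generic offsets whenever every norm residual has more than $d$ coordinates.

**Reference law.** A finite convex cost $C$ is *compatible* with a regular network if $C-Z$ is convex. Every finite pointwise limit of networks with module sum $Z$ is compatible. Define $x_C$ by (1) with $C$ in place of $f$. This map is Lipschitz, and the eigenvalues

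$$
\theta_1(y),\dots,\theta_d(y)\quad\text{of}\quad H(x_C(y))\,Dx_C(y)
$$

lie in $[0,1]$ for almost every $y$ (Lemma 9). At an interior minimizer near which $C$ is smooth, they are the eigenvalues of $H(\nabla^2C)^{-1}$.

**Definition 2 (Curvature law).** Conditionally on $Y$, let $\overline K_{C,Z}$ be a sum of $d$ independent Bernoulli variables with means $1-\theta_i(Y)$.

We compare laws on $\{0,\dots,d\}$ in the Cramér distance

$$
\Delta(K,K'):=\Big(\sum_{k=0}^{d-1}\big[\mathbb P(K\le k)-\mathbb P(K'\le k)\big]^2\Big)^{1/2}.
$$

It bounds the difference of every tail probability. The difference of the means is at most $\sqrt d\,\Delta$.

## 3 The Law of the Boundary Dimension

### 3.1 Exact identities for a finite network

**Proposition 3 (Spectrum and count).** Let $f$ be regular.

(a) For almost every $y$, the matrix $H(x_f(y))Dx_f(y)$ has $K_f(y)$ eigenvalues equal to zero and all others equal to one. Thus $\overline K_{f,Z}=K_f(Y)$ almost surely.

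(b) Suppose that the active constraint normals are linearly independent at every point of $\mathcal X$. Fix all parameters except the hidden biases. For biases outside a finite union of hyperplanes and almost every $y$,

$$
K_f(y)=\#\{\text{zero preactivations at }x_f(y)\}+\#\{\text{active constraints at }x_f(y)\}.
$$

Part (b) shows that the variable count of Liu et al. (2026a, Proposition 8) is generically exact at the solution. Part (a) expresses its generating function as a Jacobian determinant.

### 3.2 Universality

**Theorem 4 (Universal law).** Let $f=P+Z$ be a regular SOC-ICNN, and let $C$ be compatible with it.

(a) *Approximation error.* Suppose that $\mathcal X$ is bounded and $\rho\in W^{2,1}(\mathbb R^d)$. Suppose that, on $\mathcal X$,

$$
|f-C|\le\varepsilon,\qquad mI\preceq H\preceq\overline mI,\qquad \|DH[v]\|\le L_H\|v\|\ \text{ for all }v,
$$

where $m>0$. Then

$$
\Delta\big(K_f(Y),\overline K_{C,Z}\big)\le\varepsilon\Big(\overline m\int\|\nabla^2\rho\|_*+\frac{dL_H}{m}\int\|\nabla\rho\|\Big). \tag{2}
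$$

For a Gaussian price with covariance $\sigma^2I$, the right side is at most $\varepsilon\big(2d\,\overline m/\sigma^2+d^{3/2}L_H/(m\sigma)\big)$.

(b) *Regret.* Suppose that there are no norm modules, so $H$ is constant, and that $\rho$ is positive and continuously differentiable. Let

$$
\mathcal I:=\mathbb E\|\nabla\log\rho(Y)\|_H^2,\qquad
\mathcal R:=\mathbb E\Big[C(x_f(Y))-Y^\top x_f(Y)-\min_{x\in\mathcal X}\{C(x)-Y^\top x\}\Big]
$$

be finite. Then

$$
\Delta\big(K_f(Y),\overline K_{C,Z}\big)^2\le2\,\mathcal I\,\mathcal R. \tag{3}
$$

The Jacobians of $x_f$ and $x_C$ need not be close anywhere. The proof compares their averaged determinants by integration by parts. The main step is to evaluate the generating function on the complex unit circle. There the normalized adjugate matrix is a contraction, so no factor exponential in $d$ appears.

For a smooth cost with interior minimizers, the curvature law gives

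$$
\mathbb P(\overline K_{C,Z}=0)=\mathbb E\,\frac{\det H}{\det\nabla^2C},\qquad
\mathbb E\,\overline K_{C,Z}=d-\mathbb E\operatorname{tr}\big(H(\nabla^2C)^{-1}\big),
$$

with all matrices evaluated at $x_C(Y)$. For example, suppose that the modules supply half of the curvature in dimension $12$. The law is then $\mathrm{Binomial}(12,1/2)$, and it assigns probability $2^{-12}$ to a smooth minimizer.

**Proposition 5 (Sharpness).** In every dimension, the factor $2$ in (3) cannot be decreased, and the order $\varepsilon$ in (2) cannot be replaced by $o(\varepsilon)$.

## 4 Optimal Modules and Unavoidable Boundaries

By Theorem 4, an accurate network can avoid boundaries only by moving curvature into its modules. We now determine how much can be moved. In this section $\mathcal X=\mathbb R^d$, the density $\rho$ is arbitrary, and convergence of functions is locally uniform.

### 4.1 The best achievable law

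Fix $0<\mu<\Lambda$ and put $\kappa=\Lambda/\mu$. Let $\mathcal S$ be the set of $\mu$-strongly convex functions with $\Lambda$-Lipschitz gradient. It is closed in the space of continuous functions, and hence completely metrizable.

If $C\in\mathcal S$ and both $Z$ and $C-Z$ are convex, then $\nabla Z$ is Lipschitz and $\nabla C$ is bi-Lipschitz. Definition 2 therefore extends to such pairs, using the eigenvalues of $\nabla^2Z(\nabla^2C)^{-1}$ at $x_C(Y)$. These exist almost surely.

**Proposition 6 (Varying modules).** Let $C_n\to C\in\mathcal S$ and $Z_n\to Z$, with $Z_n$ and $C_n-Z_n$ convex. Suppose that either

- each $C_n$ is a regular network whose module sum is $Z_n$ up to an affine function, or
- each $C_n$ belongs to $\mathcal S$.

Then $\overline K_{C_n,Z_n}\to\overline K_{C,Z}$ in law. In the first case, $\overline K_{C_n,Z_n}=K_{C_n}(Y)$.

Let $\mathcal Z$ be the closure of the finite sums of *convex ridge functions* $x\mapsto z(a^\top x)$, where $z:\mathbb R\to\mathbb R$ is convex. For $C\in\mathcal S$ and $1\le k\le d$, define

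$$
\mathcal Z(C):=\{Z\in\mathcal Z:\ C-Z\text{ is convex}\},\qquad
\tau_k(C):=\liminf_{f\to C}\ \mathbb P\big(K_f(Y)\ge k\big).
$$

The lower limit runs over all SOC-ICNNs of any size, regular or not.

**Theorem 7 (Best achievable law).** For every $C\in\mathcal S$,

$$
\tau_k(C)=\min_{Z\in\mathcal Z(C)}\mathbb P\big(\overline K_{C,Z}\ge k\big).
$$

If $\rho>0$ almost everywhere, then $\tau_1(C)=0$ if and only if $C\in\mathcal Z$.

On the line, every convex function belongs to $\mathcal Z$. Norm modules can therefore remove the kinks in the introductory example.

### 4.2 Generic and worst-case costs

**Theorem 8 (Unavoidable boundaries).** Let $d\ge2$ and $Z_0(x)=\mu\|x\|^2/2$.

(a) There is a dense $G_\delta$ set of costs $C\in\mathcal S$ for which every $Z\in\mathcal Z(C)$ satisfies $\nabla^2Z\preceq\mu I$ almost everywhere. For these costs, every density $\rho$ and every $k$,

$$
\tau_k(C)=\mathbb P\big(\overline K_{C,Z_0}\ge k\big).
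$$

(b) For every density $\rho$ and every $k$,

$$
\sup_{C\in\mathcal S}\tau_k(C)=\mathbb P\big(\mathrm{Binomial}(d,1-1/\kappa)\ge k\big).
$$

One sequence of infinitely differentiable costs approaches these suprema for all $k$ simultaneously.

In particular, for each $\eta>0$ there is a smooth cost in $\mathcal S$ such that *every* sufficiently accurate SOC-ICNN satisfies

$$
\mathbb P\big(K_f(Y)=0\big)\le\kappa^{-d}+\eta,\qquad \mathbb E\,K_f(Y)\ge d(1-1/\kappa)-\eta .
$$

The obstruction is that the Hessian of a ridge function is constant along a family of parallel lines. We perturb the cost so that its Hessian is nearly $\mu I$ on small balls centered on a curved lattice. These balls are equidistributed along every straight line, so the bound they impose on the modules spreads to the space between them.

## 5 Conclusion and Discussion

The size of the DCI certificate at the solution is governed by the share of curvature that the explicit Hessian misses. Refining the backbone makes this law more accurate and does not make boundaries rare. Additional modules help exactly to the extent that the cost has a summand in $\mathcal Z$.

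The analysis assumes polyhedral constraints and a price that is independent of the weights. A context that also moves the biases is covered only after conditioning on it, and only if the price still has a density. The costs constructed for Theorem 8 have rapidly varying Hessians, and we have not determined the worst case under a fixed bound on third derivatives. Networks with smooth activations or curvature inside the hidden layers (Zhou and Simonetto, 2026) are outside the model. The paper contains no experiments.

## Appendix A. Related Work

**Active sets under random perturbations.** Liu et al. (2026a) describe the subdifferential of a SOC-ICNN at a given input. Drusvyatskiy and Lewis (2011) prove a relative-interior condition for almost every linear perturbation of a convex function. That notion of nondegeneracy allows any boundary dimension. The link between face dimension and the Jacobian of a solution map, which underlies Proposition 3(a), is standard in the study of degrees of freedom (Meyer and Woodroofe, 2000; Tibshirani and Taylor, 2012). Integration by parts is used there for the mean, and by Bellec and Zhang (2021) for the variance. For Gaussian projections onto cones, the face-dimension law is the sequence of conic intrinsic volumes. Its concentration and normal approximation are studied by McCoy and Tropp (2014), Goldstein et al. (2017) and Kabluchko (2026). The last of these also uses the mean-square distance between projections as a metric on cones.

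**Hessian and support measures.** For quadratic $Z$, qualitative convergence to the curvature law is a probabilistic reading of the weak continuity of Hessian measures (Colesanti and Hug, 2000). Proposition 6 rests on the same classical mechanism. The mixed-volume identity of Edelsbrunner and Nikitenko (2020, Corollary 5.1) for Voronoi–Delaunay pairs amounts to an asymptotic binomial law in the isotropic quadratic case.

The closest quantitative results we know are those of Chazal et al. (2010) and Hug and Schneider (2015). They give Hölder exponent $1/2$ for curvature and support measures, with dimension-dependent constants. Hug and Schneider show that this exponent is optimal for Lipschitz test functions. Theorem 4 obtains exponent one for twice differentiable densities, makes the dependence on dimension explicit, and allows nonquadratic $Z$. Integrating Jacobian determinants by parts is classical (see Brezis and Nguyen, 2011). Our addition to that technique is the contraction estimate on the unit circle.

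**Ridge summands.** The class $\mathcal Z$ is the analogue for functions of the zonoids, which are limits of sums of segments (Schneider, 2014, §3.5). It is classical that zonoids are not dense among symmetric convex bodies in dimension at least three. Theorem 8(a) concerns all summands in $\mathcal Z$ and identifies the exact curvature they can carry. We know of no earlier version of (3) or of Theorem 8.

## Appendix B. Proofs for the Law of the Boundary Dimension

We use the standard cell decomposition of the polyhedral function equal to $P$ on $\mathcal X$ and $+\infty$ elsewhere. The faces of its epigraph partition $\mathcal X$ into finitely many relatively open polyhedra $S$. On each cell, $\partial P+N_{\mathcal X}$ is a constant polyhedron $\Gamma_S$. If $T_S$ is the direction space of $S$, then the direction space of $\Gamma_S$ is $T_S^\perp$.

### B.1 The Jacobian of the inference map

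**Lemma 9 (Normalized Jacobian).** Let $C$ be compatible with a regular network. Then $x_C$ is Lipschitz. Wherever it is differentiable, $J=Dx_C(y)$ is symmetric and

$$
0\preceq\widehat J:=H^{1/2}JH^{1/2}\preceq I,\qquad H=H(x_C(y)).
$$

*Proof.* The function $C$ is strongly convex. Hence $x_C$ is Lipschitz and is the gradient of $y\mapsto\max_{x\in\mathcal X}\{y^\top x-C(x)\}$, which gives the symmetry of $J$.

Optimality gives $y-\nabla Z(x)\in\partial(C-Z)(x)+N_{\mathcal X}(x)$ at $x=x_C(y)$. The right side is a monotone operator. With $x'=x_C(y')$, we obtain

$$
\big(y'-y-\nabla Z(x')+\nabla Z(x)\big)^\top(x'-x)\ge0 .
$$

Set $y'=y+rv$, divide by $r^2$ and let $r\to0$. This yields $JHJ\preceq J$, that is, $\widehat J^2\preceq\widehat J$. ∎

**Proof of Proposition 3.** (a) Fix a cell $S$, and put $k=\dim\Gamma_S$ and $E=x_f^{-1}(S)$. For $y\in E$,

$$
K_f(y)=k,\qquad x_f(y)\in S,\qquad y-\nabla Z(x_f(y))\in\Gamma_S .
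$$

Almost every $y\in E$ is a density point of $E$ at which $x_f$ is differentiable. At such a point, the two inclusions give $\operatorname{range}J\subseteq T_S$ and $\operatorname{range}(I-HJ)\subseteq T_S^\perp$. The kernels of $HJ$ and $I-HJ$ therefore have dimensions at least $k$ and $d-k$. This accounts for all $d$ eigenvalues.

(b) Fix a sign in $\{-,0,+\}$ for each preactivation, together with a set of constraints that is the active set of some feasible point. Let $S'$ be the set of feasible points with this pattern. Let $p$ be the number of zero units plus the number of active constraints.

On $S'$, positive units act as the identity and all other units output zero. The preactivation of a zero unit $j$ is therefore $w_j^\top x+b_j$ plus a linear combination of the biases of positive units. All coefficients depend only on the weights and the pattern. Thus $S'$ satisfies $p$ affine equations, and the bias of each zero unit occurs only in its own equation.

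Suppose that the linear parts of these equations are dependent. The dependence must involve a zero unit, because the active normals are independent. Solvability then forces a nontrivial affine equation on the biases. Exclude the resulting hyperplane for each such pattern. Every nonempty $S'$ now lies in an affine space of dimension $d-p$.

By Liu et al. (2026a, Proposition 3 and Theorem 4), $\partial P$ is an affine image of a multiplier set that depends only on the signs and has at most one free coordinate per zero unit. Hence $\partial P+N_{\mathcal X}$ is a fixed set $\Gamma$ on $S'$, with $\dim\Gamma\le p$. The prices whose minimizer lies in $S'$ belong to $\nabla Z(S')+\Gamma$. If $\dim\Gamma<p$, this set lies in a smooth image of a space of dimension less than $d$, so it is null. ∎

### B.2 Two determinant lemmas

**Lemma 10 (Contraction on the unit circle).** Let $H\succ0$ and let $J$ be symmetric with $0\preceq\widehat J\preceq I$. For complex $t$ with $|t|=1$, put $A=tI+(1-t)HJ$. Then $|\det A|\le1$. Moreover, there is a complex matrix $N=N^\top$ with $\|N\|\le1$ such that

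$$
\operatorname{adj}(A)H=H^{1/2}NH^{1/2},\qquad J\operatorname{adj}(A)=H^{-1/2}\widehat JNH^{-1/2}.
$$

*Proof.* We have $A=H^{1/2}\widehat AH^{-1/2}$ with $\widehat A=tI+(1-t)\widehat J$. In a real orthonormal eigenbasis of $\widehat J$, the matrix $\widehat A$ is diagonal with entries $\theta_i+(1-\theta_i)t$. These are convex combinations of $1$ and $t$, so they have modulus at most one. In the same basis, $N=\operatorname{adj}\widehat A$ is diagonal, and each diagonal entry is a product of $d-1$ of these numbers. Finally, $\operatorname{adj}A=H^{1/2}NH^{-1/2}$. ∎

**Lemma 11 (Integration by parts).** Let $Q:[0,1]\times\mathbb R^d\to\mathbb R^d$ be locally Lipschitz, let $t\in\mathbb C$, and put $A_s=tI+(1-t)D_yQ(s,\cdot)$. For every continuously differentiable $\varphi$ with compact support,

$$
\int\varphi\,(\det A_1-\det A_0)\,dy=-(1-t)\int_0^1\!\!\int\nabla\varphi^\top\operatorname{adj}(A_s)\,\partial_sQ\,dy\,ds. \tag{4}
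$$

For every $s$ and every compactly supported Lipschitz vector field $W$,

$$
\int\operatorname{tr}\big(\operatorname{adj}(A_s)\,DW\big)\,dy=0. \tag{5}
$$

*Proof.* First let $Q$ be smooth. The matrix $A_s$ is the Jacobian of $y\mapsto ty+(1-t)Q(s,y)$. Piola's identity gives $\sum_j\partial_j(\operatorname{adj}A_s)_{jl}=0$ for every $l$ (Evans, 2010, §8.1.4). The identity is polynomial in $t$, so it also holds for complex $t$. This proves (5). Together with Jacobi's formula, it gives

$$
\partial_s\det A_s=(1-t)\operatorname{div}_y\big(\operatorname{adj}(A_s)\,\partial_sQ\big),
$$

which proves (4).

For general $Q$, obtain (5) by mollifying in $y$. For (4), extend $Q$ constantly in $s$ beyond $[0,1]$, mollify in $(s,y)$, and integrate over $s\in[-1,2]$. In both cases the first derivatives converge almost everywhere and are locally uniformly bounded. Dominated convergence completes the proof. ∎

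### B.3 Universality and sharpness

**Proof of Theorem 4.** Abbreviate $K=K_f(Y)$ and $\overline K=\overline K_{C,Z}$. Summation by parts gives

$$
\mathbb E\,t^K-\mathbb E\,t^{\overline K}=(1-t)\sum_{k=0}^{d-1}\big[\mathbb P(K\le k)-\mathbb P(\overline K\le k)\big]t^k .
$$

By Parseval's identity, a bound $|\mathbb E\,t^K-\mathbb E\,t^{\overline K}|\le|1-t|B$ on the unit circle implies $\Delta(K,\overline K)\le B$.

Fix $|t|=1$. In each part we choose a path $x(s,\cdot)$ from $x_C$ to $x_f$ and apply Lemma 11 to $Q=\nabla Z\circ x$. Then $D_yQ=HJ$ with $J=D_yx$. Definition 2 and Proposition 3(a) give

$$
\mathbb E\,t^K-\mathbb E\,t^{\overline K}=\int\rho\,(\det A_1-\det A_0)\,dy. \tag{6}
$$

*Part (a).* Put $e=f-C$ and $C_s=C+se$. Each $C_s$ is compatible, so Lemmas 9 and 10 apply to $x(s,y):=x_{C_s}(y)$.

This map is Lipschitz in $y$, uniformly in $s$. It is also Lipschitz in $s$. Indeed, for $x=x(s,y)$ and $x'=x(s',y)$, strong convexity gives

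$$
m\|x-x'\|^2\le|s-s'|\,|e(x)-e(x')|,
$$

and $e$ is Lipschitz on $\mathcal X$.

Let $V(s,y)=\max_{x\in\mathcal X}\{y^\top x-C_s(x)\}$ and $u(s,y)=-e(x(s,y))$, so that $|u|\le\varepsilon$. Danskin's theorem gives $\nabla_yV=x$ and $\partial_sV=u$. Both are Lipschitz, and distributional derivatives commute. Hence, almost everywhere,

$$
\partial_sx=\nabla_yu,\qquad \partial_sQ=H\nabla_yu .
$$

Let $\varphi$ be smooth with compact support, and apply (5) to $W=u\,H(x)\nabla\varphi$. By symmetry of the third derivatives of $Z$,

$$
DW=H\nabla\varphi\,(\nabla_yu)^\top+u\,H\nabla^2\varphi+u\,TJ,\qquad T:=DH(x)[\nabla\varphi].
$$

The matrix $\operatorname{adj}(A_s)H$ equals its transpose. Therefore

$$
\int\nabla\varphi^\top\operatorname{adj}(A_s)H\nabla_yu\,dy
=-\int u\Big[\operatorname{tr}\big(\operatorname{adj}(A_s)H\nabla^2\varphi\big)+\operatorname{tr}\big(J\operatorname{adj}(A_s)T\big)\Big]dy .
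$$

Lemma 10 gives $\|\operatorname{adj}(A_s)H\|\le\overline m$ and $\|J\operatorname{adj}(A_s)\|\le1/m$. Also $\|T\|_*\le dL_H\|\nabla\varphi\|$. Substituting into (4),

$$
\Big|\int\varphi\,(\det A_1-\det A_0)\Big|\le|1-t|\,\varepsilon\Big(\overline m\int\|\nabla^2\varphi\|_*+\frac{dL_H}{m}\int\|\nabla\varphi\|\Big).
$$

Let $\varphi\to\rho$ in $W^{2,1}$. The determinants are bounded by one, so (6) proves (2).

For a Gaussian price, write $Y=\mathbb EY+\sigma\xi$. Then $\nabla\rho/\rho=-\xi/\sigma$ and $\nabla^2\rho/\rho=(\xi\xi^\top-I)/\sigma^2$. The stated bound follows from $\mathbb E\|\xi\|\le\sqrt d$ and $\mathbb E\|\xi\xi^\top-I\|_*\le2d$.

*Part (b).* Take $x(s,\cdot)=(1-s)x_C+sx_f$. Since $H$ is constant, the condition $0\preceq\widehat J\preceq I$ is preserved along this path, and $\partial_sQ=H(x_f-x_C)$. Equation (4) and Lemma 10 give

$$
\Big|\int\varphi\,(\det A_1-\det A_0)\Big|\le|1-t|\int\|\nabla\varphi\|_H\,\|x_f-x_C\|_H .
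$$

The cost $C$ is $1$-strongly convex in the $H$-norm, so $\mathbb E\|x_f(Y)-x_C(Y)\|_H^2\le2\mathcal R$.

Take $\varphi(y)=\chi(y/r)\rho(y)$, where $0\le\chi\le1$ is a smooth cutoff equal to one near zero. The term containing $\nabla\chi$ is $O(1/r)$. By Cauchy–Schwarz, the remaining integral is at most $\sqrt{2\mathcal I\mathcal R}$. Letting $r\to\infty$ proves (3). ∎

**Proof of Proposition 5.** Let $f(x)=\|x\|^2/2$, let $C=(1+a)f$ with $a>0$, and let $Y$ be standard normal.

On $\mathcal X=\mathbb R^d$, we have $K_f=0$ and $\overline K_{C,Z}\sim\mathrm{Binomial}(d,a/(1+a))$. Hence $\Delta\ge1-(1+a)^{-d}$. Also $\mathcal I=d$ and $\mathcal R=da^2/(2+2a)$. The ratio of the two sides of (3) therefore tends to one as $a\to0$.

On $\mathcal X=[-1,1]^d$, we have $\varepsilon=ad/2$. Put $g(r)=\mathbb P(|Y_1|<r)/r$. Then $\mathbb P(K_f=0)=g(1)^d$ and $\mathbb P(\overline K_{C,Z}=0)=g(1+a)^d$. Since $g'(1)<0$, the distance $\Delta$ is at least a positive multiple of $\varepsilon$ for small $a$. ∎

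## Appendix C. Proofs for Optimal Modules and Unavoidable Boundaries

### C.1 Convergence with varying modules

The Monge–Ampère measure of a finite convex function $u$ is $\mathrm{MA}(u)(B)=\operatorname{vol}(\partial u(B))$. We use its weak continuity: if $u_n\to u$ locally uniformly, then $\int\varphi\,d\mathrm{MA}(u_n)\to\int\varphi\,d\mathrm{MA}(u)$ for every continuous $\varphi$ with compact support (Gutiérrez, 2001, §1.2).

**Proof of Proposition 6.** Fix $t\in(0,1]$. For a pair $(C,Z)$ of either type, put $\gamma(y)=\prod_i\big(\theta_i(y)+t(1-\theta_i(y))\big)$. Then $0\le\gamma\le1$ and $\mathbb E\,t^{\overline K_{C,Z}}=\int\rho\gamma$. We first show that

$$
\int\varphi\,d\mathrm{MA}\big((1-t)Z+tC\big)=\int\varphi(x_C(y))\,\gamma(y)\,dy. \tag{7}
$$

If $C\in\mathcal S$, the gradient of $(1-t)Z+tC$ is bi-Lipschitz. Its Monge–Ampère measure therefore has density $\det((1-t)\nabla^2Z+t\nabla^2C)$. The substitution $y=\nabla C(x)$ gives (7).

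Now let $C=P+Z$ be a regular network, so that $(1-t)Z+tC=Z+tP$. Take a Borel subset $B$ of a cell $S$, and put $k=\dim\Gamma_S$. Then

$$
\partial(Z+tP)(B)=\nabla Z(B)+t\Gamma_S .
$$

Let $\pi$ be the orthogonal projection onto $T_S$. It is constant on $\Gamma_S$, and $\pi\circ\nabla Z$ is injective on $S$ by strict convexity. Every nonempty $\pi$-fiber of the displayed set is thus a translate of $t\Gamma_S$. By Fubini's theorem, the set has volume

$$
t^k\operatorname{vol}_k(\Gamma_S)\operatorname{vol}_{d-k}\big(\pi\nabla Z(B)\big).
$$

So $\mathrm{MA}(Z+tP)=t^k\,\mathrm{MA}(C)$ on $S$. The measure $\mathrm{MA}(C)$ is the image of Lebesgue measure under $x_C$, and $\gamma=t^{K_C}$ by Proposition 3(a). This proves (7).

Return to the sequence in the statement. Let $\psi$ be continuous with compact support, and put $\varphi=\psi\circ\nabla C$. The limit $C$ is strongly convex, so $x_{C_n}(y)\to x_C(y)$ for every $y$. The functions $\varphi\circ x_{C_n}$ are uniformly bounded and vanish outside the uniformly bounded sets $\partial C_n(\operatorname{supp}\varphi)$. Hence $\varphi\circ x_{C_n}\to\psi$ in $L^1$.

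Equation (7) and weak continuity now give $\int\psi\gamma_n\to\int\psi\gamma$. Approximation in $L^1$ extends this to $\psi=\rho$. The generating functions are polynomials of degree at most $d$ that converge on $(0,1]$, so their coefficients converge. ∎

### C.2 The best achievable law

**Lemma 12 (Closure and compactness).**

(a) Every module sum belongs to $\mathcal Z$. Every element of $\mathcal Z$ is a limit of regular module sums plus affine functions.

(b) Suppose that $C_n\to C\in\mathcal S$, that $Z_n\in\mathcal Z$, and that $C_n-Z_n$ is convex. After affine functions are subtracted, a subsequence of $Z_n$ converges to an element of $\mathcal Z(C)$.

*Proof.* (a) A quadratic module is a sum of squares of affine functions. A norm $\|u\|$ is a constant multiple of the spherical average of $|a^\top u|$, and this average can be approximated by finite sums.

Conversely, a convex function on $\mathbb R$ is a limit of affine functions plus nonnegative combinations of terms $|s-s_i|$. Replace each such term by the nonvanishing norm module $\|(s-s_i,\delta)\|$ with $s=a^\top x$. Add $\delta\|x\|^2$ and let $\delta\to0$.

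(b) Subtract a supporting affine function at the origin, so that $Z_n\ge0=Z_n(0)$. Convexity of $C_n-Z_n$ gives

$$
0\le Z_n(x)\le Z_n(x)+Z_n(-x)\le C_n(x)+C_n(-x)-2C_n(0).
$$

A locally uniformly bounded sequence of convex functions has a locally uniformly convergent subsequence. Both conditions defining $\mathcal Z(C)$ pass to the limit. ∎

**Proof of Theorem 7.** Let $Z\in\mathcal Z(C)$. Approximate $Z$ as in Lemma 12(a), and approximate $C-Z$ by maxima of affine functions. The sums are regular networks converging to $C$. Proposition 6 gives $\tau_k(C)\le\mathbb P(\overline K_{C,Z}\ge k)$.

For the reverse inequality, we first reduce to regular networks. Given any network $f=P+Z$, replace each $\|u_g\|$ by $\|(u_g,\delta)\|$ to obtain a regular network $f^\delta$. As $\delta\to0$, we have $f^\delta\to f$ uniformly and $x_{f^\delta}(y)\to x_f(y)$. Since $P$ is polyhedral, $\partial P(x')\subseteq\partial P(x)$ for all $x'$ near $x$. Therefore, for each $y$ and all small $\delta$,

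$$
K_{f^\delta}(y)=\dim\partial P(x_{f^\delta}(y))\le\dim\partial P(x_f(y))\le K_f(y).
$$

The reverse Fatou lemma yields $\limsup_{\delta\to0}\mathbb P(K_{f^\delta}(Y)\ge k)\le\mathbb P(K_f(Y)\ge k)$.

It follows that some sequence of regular networks $f_n\to C$ satisfies $\mathbb P(K_{f_n}(Y)\ge k)\to\tau_k(C)$. By Lemma 12, a subsequence of their module sums converges, up to affine functions, to some $Z\in\mathcal Z(C)$. Proposition 6 gives $\mathbb P(\overline K_{C,Z}\ge k)=\tau_k(C)$. This proves the formula and shows that the minimum is attained.

If $C\in\mathcal Z$, the choice $Z=C$ gives $\tau_1(C)=0$. Conversely, suppose that $\tau_1(C)=0$ and $\rho>0$ almost everywhere. For a minimizing $Z$, all $\theta_i$ equal one almost everywhere, so $\nabla^2Z=\nabla^2C$ almost everywhere. Both gradients are Lipschitz, so $C-Z$ is affine and $C\in\mathcal Z$. ∎

### C.3 A curved lattice of low-curvature balls

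Choose $\omega\in\mathbb R^d$ with rationally independent coordinates and $\|\omega\|\le1/2$. Define

$$
\Theta(x)=x+\omega\sqrt{1+\|x\|^2}.
$$

This map is the identity plus a $\tfrac12$-Lipschitz map. It is therefore a bijection, and

$$
\tfrac12\|x-x'\|\le\|\Theta(x)-\Theta(x')\|\le\tfrac32\|x-x'\|. \tag{8}
$$

**Lemma 13 (Equidistribution on lines).** Let $\psi$ be smooth with compact support. Let $w$ be smooth and $\mathbb Z^d$-periodic with mean one, and put $w_h=w(\Theta/h)$. Then

$$
\epsilon_h:=\sup_{\text{lines }\ell}\Big|\int_\ell\psi\,(w_h-1)\Big|\longrightarrow0\qquad(h\to0).
$$

*Proof.* Expand $w-1$ in its absolutely convergent Fourier series, and fix a frequency $n\in\mathbb Z^d\setminus\{0\}$. We have $n^\top\omega\ne0$. The Hessian of $\sqrt{1+\|x\|^2}$ is uniformly positive definite on a ball containing $\operatorname{supp}\psi$. Within this ball, the second derivative of $n^\top\Theta$ along any unit-speed line therefore has modulus at least some $c_n>0$, independent of the line.

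Van der Corput's lemma (Stein, 1993, Chapter VIII, §1.2) states that

$$
\Big|\int e^{i\phi}g\Big|\le c_0\lambda^{-1/2}\int|g'|
$$

with an absolute constant $c_0$, whenever $\phi$ and $g$ are smooth, $\phi$ is real, and $|\phi''|\ge\lambda$ on a bounded interval containing $\operatorname{supp}g$. Hence $\int_\ell\psi\,e^{2\pi i\,n^\top\Theta/h}=O(\sqrt h)$ for each $n$, uniformly in $\ell$. These integrals are also bounded uniformly in $n$, $h$ and $\ell$. Dominated convergence in the Fourier series proves the claim. ∎

**Lemma 14 (Local flattening).** Let $\delta>0$, let $C$ be smooth with $(\mu+\delta)I\preceq\nabla^2C\preceq(\Lambda-\delta)I$, and let $E$ be compact. There is a smooth $\mathbb Z^d$-periodic $w\ge0$ with mean one, and there are costs $C_h\in\mathcal S$ for all small $h$, such that $C_h\to C$ uniformly and

$$
\nabla^2C_h\preceq(\mu+\delta)I\quad\text{on }E\cap\{w_h>0\}.
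$$

*Proof.* Put $\eta=\delta/(2\Lambda)$. Choose a smooth nonincreasing $\chi:[0,\infty)\to[0,1]$ that equals one on some interval $[0,r_0]$, vanishes on $[1/2,\infty)$, and satisfies $r|\chi'(r)|\le\eta$. A slowly varying function of $\log r$ has these properties. Set

$$
b(x)=\int_{\|x\|}^\infty r\chi(r)\,dr .
$$

This function is smooth and supported in the unit ball. Its Hessian has eigenvalues $-\chi$ and $-\chi-r\chi'$. Thus $-I\preceq\nabla^2b\preceq\eta I$, and $\nabla^2b=-I$ for $\|x\|\le r_0$.

Let $p$ range over the points of $\Theta^{-1}(h\mathbb Z^d)$ within distance one of $E$. By (8), these points are at least $2h/3$ apart. Define

$$
G_p=\nabla^2C(p)-(\mu+\delta/2)I,\qquad r_h=\frac h4\sqrt{\delta/2},
$$

$$
C_h(x)=C(x)+\sum_p r_h^2\,b\big(G_p^{1/2}(x-p)/r_h\big).
$$

We have $(\delta/2)I\preceq G_p\preceq\Lambda I$, so the term indexed by $p$ is supported within distance $h/4$ of $p$. The supports are therefore disjoint, and $\sup|C_h-C|=O(h^2)$. The Hessian of this term lies between $-G_p$ and $\eta G_p\preceq(\delta/2)I$.

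For small $h$, we have $\|\nabla^2C(x)-\nabla^2C(p)\|\le\delta/2$ whenever $\|x-p\|\le h/4$. On these balls,

$$
\mu I\preceq\nabla^2C(x)-G_p\preceq(\mu+\delta)I .
$$

It follows that $\mu I\preceq\nabla^2C_h\preceq\Lambda I$ everywhere.

Put $c_1=r_0\sqrt\eta/4$. If $\|x-p\|\le c_1h$, the argument of $b$ has norm at most $r_0$. Hence $\nabla^2C_h(x)=\nabla^2C(x)-G_p\preceq(\mu+\delta)I$. Finally, choose $w$ supported within distance $c_1/2$ of $\mathbb Z^d$. By (8), for $h\le1$ every $x\in E$ with $w_h(x)>0$ lies within $c_1h$ of one of the points $p$. ∎

### C.4 Generic and worst-case costs

**Proof of Theorem 8.** Fix a unit vector $v$, a smooth compactly supported probability density $\psi$, and $\beta>0$. Define

$$
\mathcal O=\Big\{C\in\mathcal S:\ \int\psi\,\partial_v^2Z<\mu+\beta\ \text{ for all }Z\in\mathcal Z(C)\Big\}.
$$

*The set $\mathcal O$ is open.* The integral equals $\int Z\,\partial_v^2\psi$. It is continuous in $Z$ and unchanged by affine terms. Lemma 12(b) therefore shows that the complement of $\mathcal O$ is closed.

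*The set $\mathcal O$ is dense.* By mollifying and taking a convex combination with $(\mu+\Lambda)\|x\|^2/4$, we can approximate any element of $\mathcal S$ by a cost $C$ as in Lemma 14, with $\delta<\beta$. Apply that lemma with $E=\operatorname{supp}\psi$.

Choose a smooth compactly supported $\zeta\ge0$ whose integral is at least one on every line meeting $E$. With $\epsilon_h$ from Lemma 13, the test function

$$
\Xi_h=\psi w_h-\psi+\epsilon_h\zeta
$$

has a nonnegative integral on every line.

Let $Z(x)=z(a^\top x)$ be a smooth convex ridge function. Then $\partial_v^2Z$ is nonnegative and constant along any direction orthogonal to $a$. Such a direction exists because $d\ge2$. Fubini's theorem gives

$$
\int Z\,\partial_v^2\Xi_h=\int\Xi_h\,\partial_v^2Z\ge0 .
$$

The left side is linear and continuous in $Z$, so it is nonnegative on all of $\mathcal Z$.

Now let $Z\in\mathcal Z(C_h)$. Its gradient is Lipschitz, and $0\preceq\nabla^2Z\preceq\nabla^2C_h$ almost everywhere. Hence

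$$
\int\psi\,\partial_v^2Z\le\int(\psi w_h+\epsilon_h\zeta)\,\partial_v^2Z\le(\mu+\delta)\int\psi w_h+\epsilon_h\Lambda\int\zeta .
$$

The right side does not depend on $Z$. By Lemma 13 and Fubini's theorem, it tends to $\mu+\delta<\mu+\beta$. Thus $C_h\in\mathcal O$ for small $h$, which proves density.

*Part (a).* Intersect the sets $\mathcal O$ over a countable dense set of directions $v$, all rational $\beta>0$, and all standard mollifiers $\psi$ with rational center and radius. By Baire's theorem, the intersection is a dense $G_\delta$ set. It does not depend on $\rho$.

Let $C$ lie in this set and let $Z\in\mathcal Z(C)$. By continuity in the center, radius and direction, every mollification of $\nabla^2Z$ is at most $\mu I$. Therefore $\nabla^2Z\preceq\mu I=\nabla^2Z_0$ almost everywhere.

The numbers $\theta_i$ are the eigenvalues of $(\nabla^2C)^{-1/2}\nabla^2Z(\nabla^2C)^{-1/2}$. When ordered, they are monotone in $\nabla^2Z$. Coupling the Bernoulli variables shows that $\overline K_{C,Z}$ stochastically dominates $\overline K_{C,Z_0}$. Since $Z_0\in\mathcal Z(C)$, Theorem 7 proves (a).

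*Part (b).* For every $C\in\mathcal S$ we have $Z_0\in\mathcal Z(C)$, and the corresponding $\theta_i$ are at least $\mu/\Lambda$. Theorem 7 gives the upper bound.

For the lower bound, choose costs $C_n$ from the set in (a) that converge to $C_*(x)=\Lambda\|x\|^2/2$. By (a) and Proposition 6, for every $k$,

$$
\tau_k(C_n)=\mathbb P\big(\overline K_{C_n,Z_0}\ge k\big)\longrightarrow\mathbb P\big(\overline K_{C_*,Z_0}\ge k\big)=\mathbb P\big(\mathrm{Binomial}(d,1-1/\kappa)\ge k\big).
$$

Each $\tau_k$ is defined as a lower limit and is therefore lower semicontinuous. Smooth costs are dense in $\mathcal S$. We can thus replace $C_n$ by a smooth cost while decreasing each of the $d$ values $\tau_k(C_n)$ by at most $1/n$. ∎
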